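# Canonical Angles and a Sharp Capture Threshold for the Krylov Subspaces of LSQR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Jia bounded the largest angle between the $k$-dimensional Krylov subspace of LSQR and the dominant right singular subspace of the same dimension. We study all the canonical angles between that Krylov subspace and the dominant subspace of any dimension $j\le k$, assuming simple singular values and exact arithmetic. If $\sigma_{i+1}\le\sigma_i/\rho$ with $\rho>1$, we bound every nonzero angle from above and below. The bounds agree up to a factor $1+\mathcal O(\rho^{-2})$ when the SVD coefficients of the right-hand side decrease in modulus. If the singular values are log-convex and eventually fall below $\sigma_k/k$, we give explicit formulas, with nonasymptotic error bounds, for the largest angle and for the number of angles near $\pi/2$. For $\sigma_i=\zeta i^{-\alpha}$, a matrix with at least $k^{1+1/\alpha}+2$ columns, and polynomial lower bounds on the normalized coefficients, the formulas yield a sharp threshold: $k$ steps capture the first $c_\alpha k+\mathcal O(k^{1/3}\log^{2/3}k)$ right singular vectors, where $c_\alpha=\Gamma(\frac12+\frac1{2\alpha})/(\sqrt\pi\,\Gamma(1+\frac1{2\alpha}))$. For $\alpha>1/2$, the condition on the coefficients holds with high probability under the usual Picard model with Gaussian white noise of any level.

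## 1. Introduction

Let
$$
\min_{x\in\mathbb R^n}\|Ax-b\|,\qquad A\in\mathbb R^{m\times n},\quad m\ge n, \tag{1.1}
$$
be a discrete ill-posed problem, with $\|\cdot\|$ the 2-norm. Write $\sigma_1>\dots>\sigma_n>0$ for the singular values of $A$, and $u_i,v_i$ for its left and right singular vectors. A standard model for the data [7] is
$$
b=\hat b+e,\qquad |u_i^T\hat b|=\sigma_i^{1+\beta},\quad\beta>0,\qquad e\sim\mathcal N(0,\eta^2I). \tag{1.2}
$$
Exponential decay of the $\sigma_i$ defines a severely ill-posed problem. Decay like $i^{-\alpha}$ defines a moderately ill-posed problem if $\alpha>1$ and a mildly ill-posed one if $\alpha\le1$.

The truncated SVD method looks for a solution in $\mathcal V_j=\operatorname{span}\{v_1,\dots,v_j\}$. LSQR [17] and CGLS look for one in the Krylov subspace $\mathcal V_k^s=\mathcal K_k(A^TA,A^Tb)$. To compare the methods, one wants to know how much of $\mathcal V_j$ lies in $\mathcal V_k^s$.

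Huang and Jia [8, Theorem 2.1] treated the case $j=k$. They expressed the tangent of the largest angle as the norm of an $(n-k)\times k$ matrix $\Delta_k$. For severely ill-posed problems with decay factor $\rho$, they obtained
$$
\|\Delta_k\|_F\le\frac{\sigma_{k+1}}{\sigma_k}\,\frac{\max_{i>k}|u_i^Tb|}{\min_{i\le k}|u_i^Tb|}\,\sqrt{k(n-k)}\,\bigl(1+\mathcal O(\rho^{-2})\bigr). \tag{1.3}
$$
Jia [9, 10] removed the factor $\sqrt{k(n-k)}$ in the 2-norm. For $\sigma_i=\zeta i^{-\alpha}$ with $\alpha>1/2$, he bounded $\|\Delta_k\|$ by the same quotient of coefficients times $\mathcal O(k)\max_i|L_i^{(k)}(0)|$. Here the $L_i^{(k)}$ are the Lagrange polynomials for $\sigma_1^2,\dots,\sigma_k^2$. These results are upper bounds for a single angle, and they do not say which $\mathcal V_j$ is captured once that angle is large.

Upper bounds with $j<k$ go back to Saad [19]; see also Beckermann, Embree and Rossi [2]. Meyer, Musco and Musco [16] bound the largest angle for $j=k$ and a Gaussian starting vector in terms of the smallest relative gap.

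A second line of work rests on Rakhmanov's constrained energy problem [18]. Kuijlaars [12] and Beckermann [1] used it to decide which eigenvalues the Lanczos method finds. They consider sequences of matrices with a limiting eigenvalue distribution and let $k/n$ tend to a positive number. In the ill-posed setting $k\ll n$ and the limiting distribution is a point mass at zero, so their theorems do not apply as stated. We borrow their equilibrium measure, however, together with the idea of integrating over a growing family of intervals [4, 13].

In this paper, we prove the following results for all $j\le k$.

1. For arbitrary simple singular values, the tangent of each nonzero angle is determined, up to dimensional factors, by two weighted Vandermonde determinants (Corollary 2.2).
2. For $\sigma_{i+1}\le\sigma_i/\rho$, each nonzero angle has explicit upper and lower bounds whose constants depend on $\rho$ only (Theorem 2.3).
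3. For log-convex singular values that eventually fall below $\sigma_k/k$, explicit integrals give the largest angle (Theorem 2.6) and the index at which the angles pass from nearly $\pi/2$ to nearly $0$ (Theorem 2.7). The errors are logarithmic in a singular value gap and in the spread of the SVD coefficients of $A^Tb$.
4. For $\sigma_i=\zeta i^{-\alpha}$, $n\ge k^{1+1/\alpha}+2$ and a spread that is polynomial in $k$, these integrals determine the tangent of the largest angle up to a power of $k$. They show that the threshold for capturing $\mathcal V_j$ is $j=c_\alpha k$ (Corollary 2.8).

Theorem 2.9 controls the coefficients under (1.2), uniformly in the noise level.

Section 2 contains the results and their proofs, Section 3 evaluates them for some model problems, and Section 4 concludes.

Throughout, arithmetic is exact, $1\le j\le k<n$, and
$$
\lambda_i=\sigma_i^2,\qquad b_i=|u_i^Tb|,\qquad d_i=\sigma_ib_i .
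$$
We assume $b_i>0$ for $i\le n$, which holds almost surely under (1.2). The $p$th largest singular value of a matrix $X$ is $s_p(X)$, taken to be zero if $p$ exceeds the rank.

## 2. The Krylov subspaces of LSQR

Lanczos bidiagonalization started with $b/\|b\|$ produces an orthonormal basis $Q_k$ of $\mathcal V_k^s$. The canonical angles
$$
\pi/2\ge\theta_1\ge\dots\ge\theta_j\ge0
$$
between $\mathcal V_j$ and $\mathcal V_k^s$ have as cosines the singular values of $(v_1,\dots,v_j)^TQ_k$. Thus $\sin\theta_1$ is the largest distance from a unit vector of $\mathcal V_j$ to $\mathcal V_k^s$. For $j=k$, $\tan\theta_r=s_r(\Delta_k)$.

### 2.1. Interpolation at arbitrary nodes

After a change of signs in the SVD, $\mathcal V_k^s$ consists of the vectors $\sum_l d_l\,\phi(\lambda_l)v_l$, where $\phi$ is a polynomial of degree less than $k$. Let $S\subset\{1,\dots,n\}$ have $k$ elements, which we call nodes. By Lagrange interpolation, the coordinates $x_i=v_i^Tx$, $i\in S$, of a vector $x\in\mathcal V_k^s$ are free. The others are $x_l=\sum_{i\in S}\Delta^S_{li}x_i$, where
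$$
\Delta^S_{li}=\frac{d_l}{d_i}\prod_{\nu\in S\setminus\{i\}}\frac{\lambda_l-\lambda_\nu}{\lambda_i-\lambda_\nu},\qquad l\notin S,\ i\in S. \tag{2.1}
$$
The choice $S=\{1,\dots,k\}$ gives the matrix $\Delta_k$ of [8]. All our estimates come from choosing $S$ to suit the angle under study.

Call an index $l\le j$ with $l\notin S$ a hole. Let $\Delta^S_+$ be the block of $\Delta^S$ with $l>j\ge i$, and $\Delta^S_-$ the block with $l\le j<i$.

**Lemma 2.1.** *If $S$ has $h$ holes, then*
$$
\tan\theta_{h+p}\le s_p(\Delta^S_+)\quad(1\le p\le j-h),\qquad
\cot\theta_{h+1-p}\le s_p(\Delta^S_-)\quad(1\le p\le h).
$$

*Proof.* Let $P$ be the orthogonal projector onto $\mathcal V_j$. The eigenvalues of the form $\|Px\|^2$ on $\mathcal V_k^s$ are $\cos^2\theta_j\ge\dots\ge\cos^2\theta_1$, followed by $k-j$ zeros.

Consider the $x\in\mathcal V_k^s$ whose coordinates vanish at the nodes larger than $j$. Let $\xi\in\mathbb R^{j-h}$ collect their coordinates at the remaining nodes. Then $\|Px\|\ge\|\xi\|$ and $\|(I-P)x\|=\|\Delta^S_+\xi\|$. Hence $\|(I-P)x\|\le s_p(\Delta_+^S)\|Px\|$ on a subspace of dimension $j-h-p+1$. By the Courant–Fischer theorem, $\cos^2\theta_{h+p}\ge(1+s_p(\Delta_+^S)^2)^{-1}$.

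Exchanging the two groups of nodes gives $\|Px\|\le s_p(\Delta^S_-)\|(I-P)x\|$ on a subspace of dimension $k-j+h-p+1$. This bounds the $(j-h+p)$th eigenvalue, which is $\cos^2\theta_{h+1-p}$, by $s_p(\Delta_-^S)^2/(1+s_p(\Delta_-^S)^2)$. ∎

The maximal volume principle [6] turns the lemma into a two-sided estimate. Put
$$
W(S)=\prod_{i\in S}d_i\prod_{i,l\in S,\ i<l}(\lambda_i-\lambda_l),
$$
and let $W_h$ be the maximum of $W(S)$ over the sets with $h$ holes.

**Corollary 2.2.** *For $1\le r\le\min\{j,n-k\}$,*
$$
\frac1{\sqrt{r(k-j+r)}}\,\frac{W_r}{W_{r-1}}\le\tan\theta_r\le\sqrt{(j-r+1)(n-k-r+1)}\,\frac{W_r}{W_{r-1}}.
$$

*Proof.* By (2.1), $|\Delta^S_{li}|=W((S\setminus\{i\})\cup\{l\})/W(S)$. If $S$ attains $W_{r-1}$, the entries of $\Delta_+^S$ are therefore at most $W_r/W_{r-1}$ in modulus. If $S$ attains $W_r$, those of $\Delta_-^S$ are at most $W_{r-1}/W_r$. Apply Lemma 2.1 with $p=1$ and bound each block by its Frobenius norm. ∎

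Angles with $r>n-k$ are zero by a dimension count. We now replace the maximization by explicit node sets.

### 2.2. Severely ill-posed problems

**Theorem 2.3.** *Let $\sigma_{i+1}\le\sigma_i/\rho$ for all $i<n$, where $\rho>1$. Put $q=\rho^{-2}$ and $K_\rho=\prod_{\nu\ge1}(1-q^\nu)^{-2}$. For $1\le r\le\min\{j,n-k\}$, define*
$$
a=j-r+1,\qquad a'=k+r,\qquad \mu_r=\frac{\sigma_{a'}}{\sigma_a}\prod_{\nu=j+1}^{a'-1}\frac{\sigma_\nu^2}{\sigma_a^2}.
$$
*Then*
$$
\tan\theta_r\le K_\rho\,\mu_r\Bigl(\sum_{l=a'}^nq^{l-a'}b_l^2\Bigr)^{1/2}\Bigl(\sum_{i=1}^aq^{a-i}b_i^{-2}\Bigr)^{1/2}, \tag{2.2}
$$
$$
\cot\theta_r\le \frac{K_\rho}{\mu_r}\Bigl(\sum_{i=a}^jq^{i-a}b_i^2\Bigr)^{1/2}\Bigl(\sum_{l=j+1}^{a'}q^{a'-l}b_l^{-2}\Bigr)^{1/2}. \tag{2.3}
$$
*In particular, if the $b_i$ are nonincreasing, then $\tan\theta_r$ is within a factor $K_\rho/(1-q)=1+\mathcal O(\rho^{-2})$ of $\mu_rb_{a'}/b_a$.*

*Proof.* For $i\ne\nu$,
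$$
(1-q^{|i-\nu|})\max\{\lambda_i,\lambda_\nu\}\le|\lambda_i-\lambda_\nu|\le\max\{\lambda_i,\lambda_\nu\}.
$$
Replacing each difference in (2.1) by the larger of its two terms thus gives an upper bound, after multiplication by $K_\rho$.

Take $S=\{1,\dots,a\}\cup\{j+1,\dots,a'-1\}$, which has $r-1$ holes. For $i\le a$ and $l\ge a'$,
$$
|\Delta^S_{li}|\le K_\rho\frac{d_l}{d_i}\prod_{\nu\in S,\ \nu>i}\frac{\lambda_\nu}{\lambda_i}
\le K_\rho\,\mu_r\,\frac{b_l}{b_i}\,\rho^{-(l-a')-(a-i)}.
$$
Summing the squares and using Lemma 2.1 proves (2.2).

Next take $S=\{1,\dots,a-1\}\cup\{j+1,\dots,a'\}$, which has $r$ holes. For $a\le i\le j<l\le a'$,
$$
|\Delta^S_{il}|\le K_\rho\frac{d_i}{d_l}\prod_{j<\nu\le a',\ \nu\ne l}\frac{\lambda_i}{\max\{\lambda_l,\lambda_\nu\}}
\le\frac{K_\rho}{\mu_r}\,\frac{b_i}{b_l}\,\rho^{-(i-a)-(a'-l)}.
$$
In the last step, the maximum is $\lambda_\nu$ for $\nu<l$ and at least $\lambda_{\nu-1}$ for $\nu>l$. Lemma 2.1 gives (2.3).

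If the $b_i$ are nonincreasing, each of the four sums is at most $(1-q)^{-1}$ times its term of index $a$ or $a'$. ∎

**Remark 2.1.** For $j=k$ and $r=1$, the proof of (2.2) gives (1.3) without the factor $\sqrt{k(n-k)}$, and so recovers the bound of [9]. The theorem adds the lower bounds, the other angles and the case $j<k$.

### 2.3. Moderately and mildly ill-posed problems

Scaling $A$ does not change the angles, so we take $\sigma_1=1$ in this subsection. We make two assumptions.

**(A1)** $\sigma_i=\sigma(i)$, where $\log\sigma$ is convex on $(0,\infty)$, strictly decreasing to $-\infty$, and integrable on $(0,1)$.

**(A2)** $k\ge2$, and $\sigma_{M-1}<\sigma_k/k$ for some integer $M\le n$.

Every power law satisfies (A1). So does every decreasing sequence whose ratios $\sigma_{i+1}/\sigma_i$ are nondecreasing, by piecewise linear extension of $\log\sigma_i$.

Put $\lambda(x)=\sigma(x)^2$ and $\varphi=-\log\lambda$. The function $\varphi$ is concave, and $\varphi'>0$ denotes its right derivative. Our errors are measured by
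$$
\delta=\lambda_{M-1}-\lambda_M,\qquad
\Lambda=\log\frac{k^2}{\delta}+\int_0^1\log\lambda(y)\,dy,\qquad
\kappa=\frac{\|A^Tb\|}{\min_{i\le M}d_i}.
$$
Note that $\Lambda>1$. Since $\lambda$ is convex,
$$
\delta\le|\lambda_l-\lambda_i|\le1\qquad\text{if } l\ne i \text{ and }\min\{l,i\}<M. \tag{2.4}
$$
Until the end of Theorem 2.7, $C$ and the constants in $\mathcal O(\Lambda)$ are absolute.

For $0<y<\xi$ and $J>0$, define
$$
t_\xi(y)=\Bigl(1-\frac{\lambda(\xi)}{\lambda(y)}\Bigr)^{1/2},\qquad
N(\xi)=\int_0^\xi\frac{dy}{t_\xi(y)},\qquad
N_J(\xi)=\int_0^{\min\{J,\xi\}}\frac{dy}{t_\xi(y)}.
$$
By concavity of $\varphi$, the quantity $1/t_\xi(\xi-v)$ is nondecreasing in $\xi$ and is $\mathcal O(v^{-1/2})$ uniformly for bounded $\xi$. Hence $N$ is continuous and strictly increasing, with $N(0+)=0$ and $N(\xi)>\xi$. Write $\tau_v=N^{-1}(v)$; in particular $\tau_k<k$. On $[J,\infty)$, the function $N_J$ decreases continuously and strictly from $N(J)$ to $J$.

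Given $j$ and $k$, set $J=\max\{j,\tau_k\}$, and let $\tau\in[J,\infty]$ solve
$$
N_J(\tau)=k. \tag{2.5}
$$
Thus $\tau=J=\tau_k$ if $j\le\tau_k$, and $\tau=\infty$ exactly when $j=k$. Define
$$
G(x)=\int_x^\tau\frac{k-N_J(\xi)}{t_\xi(x)}\,d\varphi(\xi)\quad(x<\tau),\qquad G(x)=0\quad(x\ge\tau). \tag{2.6}
$$
The numerator is positive on $(0,\tau_k)$ and negative on $(\tau_k,\tau)$. It follows that
$$
G\text{ is strictly decreasing on }(0,\tau_k],\qquad G<0\text{ on }[\tau_k,\tau). \tag{2.7}
$$
For the first claim, split the integral at $\tau_k$. The first part equals
$$
\int_0^\infty\frac{\bigl(k-N(\xi_v)\bigr)_+}{\sqrt{1-\exp(-v)}}\,dv,\qquad \varphi(\xi_v)=\varphi(x)+v,
$$
which decreases strictly in $x$. The second part is nonincreasing because $1/t_\xi(x)$ increases in $x$. When $J=\tau_k$, (2.7) shows that $G\ge0$ everywhere.

The next lemma constructs a density of nodes whose logarithmic potential is $G$, up to a constant.

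**Lemma 2.4.** *Assume (A1) and (A2). There is $f:(0,\infty)\to[0,1]$ with $\int f=k$, $f=1$ on $(0,J)$, $f=0$ on $(J,\tau)$ and $f<1$ on $(\tau,\infty)$, which has the following properties.*

(a) $\int_{M-1}^\infty f<1$.

(b) *For real $z$ and $0<\epsilon\le\delta$, the integral of $f$ over $\{y:|z-\lambda(y)|<\epsilon\}$ is at most $4k\sqrt{\epsilon/\delta}$.*

(c) *The potential $U(z)=\int\log|z-\lambda(y)|f(y)\,dy$ satisfies $U(\lambda(x))=\ell+G(x)$ for all $x>0$, with a constant $\ell$.*

(d) *If $J=\tau_k$ and $X\ge\tau_k$, then*
$$
\int_X^\infty f=\frac2\pi\int_0^k\arcsin\frac{\sigma(X)}{\sigma(\tau_v)}\,dv.
$$

*Proof.* Suppose first that $\tau<\infty$. The map $z\mapsto(1-\lambda(\tau)/z)^{1/2}$ takes the complement of $[0,\lambda(\tau)]$ in the Riemann sphere onto the right half-plane. It sends $\infty$ to $1$, and $\lambda(y)$ to $t_\tau(y)$ for $y<\tau$. For $x>\tau$, it sends the boundary point $\lambda(x)$ to $\pm\mathrm iw$, where $w=(\lambda(\tau)/\lambda(x)-1)^{1/2}$. In these coordinates, harmonic measure and Green's function are
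$$
d\omega_t=\frac2\pi\,\frac{t\,dw}{t^2+w^2}\quad(w>0),\qquad g(t,t')=\log\Bigl|\frac{t+t'}{t-t'}\Bigr|.
$$
The measure $\omega_1$ is the arcsine distribution on $[0,\lambda(\tau)]$.

Prescribe $f$ on $(0,\tau)$ as in the statement. On $(\tau,\infty)$, let $f\,dx$ be the measure
$$
k\omega_1-\int_0^J\omega_{t_\tau(y)}\,dy, \tag{2.8}
$$
written in the variable $x$. Its mass is $k-J$, so $\int f=k$. Abbreviate $t=t_\tau(y)$. By (2.5), $k=\int_0^Jdy/t$, so the density of (2.8) with respect to $w$ is
$$
\frac2\pi\int_0^J\frac{w^2(1-t^2)}{t(1+w^2)(t^2+w^2)}\,dy\ \ge0. \tag{2.9}
$$
We have $dw/dx=\varphi'(x)(1+w^2)/(2w)$ and $dt/dy=-\varphi'(y)(1-t^2)/(2t)$. Also $\varphi'(x)\le\varphi'(y)$ for $y<x$. Therefore
$$
f(x)=\frac{\varphi'(x)}\pi\int_0^J\frac{w(1-t^2)}{t(t^2+w^2)}\,dy\le\frac2\pi\int_0^1\frac{w\,dt}{t^2+w^2}<1 .
$$

(a) By (2.9), the measure (2.8) is at most $B\omega_1$, where
$$
B=\int_0^J\frac{1-t^2}{t}\,dy\le k\frac{\lambda(\tau)}{\lambda(J)}\le k\frac{\sigma(\tau)}{\sigma(J)}.
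$$
The $\omega_1$-measure of $\{x>X\}$ is at most $\sigma(X)/\sigma(\tau)$. Indeed, it equals $\frac2\pi\arcsin(\sigma(X)/\sigma(\tau))$ if $X\ge\tau$, and $1$ otherwise. Hence $\int_X^\infty f\le k\sigma(X)/\sigma(J)$ for $X\ge J$. Take $X=M-1$ and use $J\le k$ and (A2).

We also obtain $\tau<M-1$. This is clear if $\tau=\tau_k$. Otherwise the mass beyond $\tau$ is $k-j\ge1$, and (a) applies.

(b) On $(0,J)$ we have $|\lambda'|\ge\delta$, so this interval contributes at most $2\epsilon/\delta$. The measure (2.8) is at most $k\omega_1$, and $\omega_1$ gives an interval of length $2\epsilon$ mass at most $\sqrt{2\epsilon/\lambda(\tau)}$. Since $\lambda(\tau)\ge\lambda_{M-1}\ge\delta$, the claim follows.

(c) We use the classical formulas for the potentials of equilibrium and harmonic measures [20, Chapters I and II]. Let $t'$ be the image of $z=\lambda(x)$, and read $g(t',\cdot)$ as zero if $x\ge\tau$. Then, for $y\ne x$,
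$$
\int\log|z-z'|\,d\omega_1(z')=g(t',1)+\log\frac{\lambda(\tau)}4,
$$
$$
\int\log|z-z'|\,d\omega_{t_\tau(y)}(z')=g(t',t_\tau(y))+\log|z-\lambda(y)|-g(t_\tau(y),1).
$$
The function $g(t_\tau(y),1)\le\log(4\lambda(y)/\lambda(\tau))$ is integrable on $(0,J)$. So $U(\lambda(x))$ is a constant $\ell$ for $x\ge\tau$, while for $x<\tau$
$$
U(\lambda(x))-\ell=k\,g(t_\tau(x),1)-\int_0^Jg(t_\tau(x),t_\tau(y))\,dy. \tag{2.10}
$$
From $\partial_\xi t_\xi=\varphi'(\xi)(1-t_\xi^2)/(2t_\xi)$, direct differentiation gives
$$
\partial_\xi\,g(t_\xi(x),t_\xi(y))=\frac{\varphi'(\xi)}{t_\xi(x)t_\xi(y)},\qquad
\partial_\xi\,g(t_\xi(x),1)=\frac{\varphi'(\xi)}{t_\xi(x)}.
$$
The two Green's functions vanish at $\xi=\max\{x,y\}$ and at $\xi=x$, respectively. Integrating up to $\xi=\tau$ and applying Tonelli's theorem shows that the right side of (2.10) is the integral in (2.6). This last step does not use (2.5).

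(d) By continuity we may assume $X>\tau=\tau_k$. For $\xi<X$ put
$$
w_\xi=\Bigl(\frac{\lambda(\xi)}{\lambda(X)}-1\Bigr)^{1/2},\qquad\psi(\xi)=\arctan\frac1{w_\xi}=\arcsin\frac{\sigma(X)}{\sigma(\xi)}.
$$
Then $\partial_\xi\arctan(t_\xi(y)/w_\xi)=\psi'(\xi)/t_\xi(y)$, and this arctangent vanishes at $\xi=y$. By (2.8) and integration by parts,
$$
\frac\pi2\int_X^\infty f=k\psi(\tau)-\int_0^\tau\arctan\frac{t_\tau(y)}{w_\tau}\,dy
=k\psi(\tau)-\int_0^\tau N\,d\psi=\int_0^\tau\psi\,dN .
$$
The substitution $v=N(\xi)$ gives (d).

Finally, let $\tau=\infty$, so that $J=k$ and $f$ is the indicator function of $(0,k)$. Part (a) is trivial, (b) follows from $|\lambda'|\ge\delta$, and (d) does not arise. For (c), write the right side of (2.10) with a finite $\xi>\max\{x,k\}$ in place of $\tau$, and use
$$
g(t_\xi(x),1)-g(t_\xi(x),t_\xi(y))=\log\Bigl|1-\frac{\lambda(x)}{\lambda(y)}\Bigr|+2\log\frac{1+t_\xi(x)}{t_\xi(x)+t_\xi(y)}.
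$$
The last term tends to zero as $\xi\to\infty$, uniformly for $y\le k$. Hence
$$
G(x)=\int_0^k\log\Bigl|1-\frac{\lambda(x)}{\lambda(y)}\Bigr|\,dy=U(\lambda(x))-U(0). \tag{2.11}
$$
This completes the proof. ∎

We now round $f$ to a set of nodes. Let $F(x)=\int_0^xf$ and
$$
S=\{i\ge1:\lceil F(i)\rceil>\lceil F(i-1)\rceil\}. \tag{2.12}
$$
Since $0\le f\le1$, the set $S$ has exactly $\lceil F(i)\rceil$ elements in $[1,i]$. By Lemma 2.4(a), it has $k$ elements, all smaller than $M$. It contains every positive integer $i\le J$, and each $i\in S$ satisfies $\int_{i-1}^if>0$.

**Lemma 2.5.** *Let $\Pi(z)=\prod_{i\in S}\max\{|z-\lambda_i|,\delta\}$. Then $\log\Pi(z)=U(z)+\mathcal O(\Lambda)$ for $0\le z\le1$. Consequently,*
$$
|\Delta^S_{li}|=\frac{d_l}{d_i}\exp\bigl(G(l)-G(i)+\mathcal O(\Lambda)\bigr). \tag{2.13}
$$
*For $l\le M$, (2.13) remains true if one node of $S$ is replaced by $M$.*

*Proof.* Put $\delta'=\delta/k^2$ and
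$$
T(y)=\log\min\bigl\{1,\max\{|z-\lambda(y)|,\delta'\}\bigr\}.
$$
The function $T$ has at most two monotone pieces, so its total variation is at most $2\log(1/\delta')\le2\Lambda$. The counting function of $S$ differs from $F$ by at most one, and the two agree at $0$ and $\infty$. Integration by parts yields
$$
\Bigl|\sum_{i\in S}T(i)-\int Tf\Bigr|\le2\Lambda .
$$
By (2.4), at most two of the $\lambda_i$, $i\in S$, are at distance less than $\delta$ from $z$. The sum therefore differs from $\log\Pi(z)$ by at most $4\log k$. Moreover,
$$
\int Tf-U(z)=\int\log^+\frac{\delta'}{|z-\lambda(y)|}\,f(y)\,dy-\int\log^+|z-\lambda(y)|\,f(y)\,dy .
$$
By Lemma 2.4(b), the first integral is at most $\int_0^{\delta'}4k\sqrt{\epsilon/\delta}\,d\epsilon/\epsilon=8$. The second is at most $\int_0^1\log\lambda\le\Lambda$. This proves the first assertion.

For both node sets, the numerator and denominator of the product in (2.1) differ in modulus from $\Pi(\lambda_l)$ and $\Pi(\lambda_i)$ by a bounded number of factors. These factors lie in $[\delta,1]$ by (2.4). Lemma 2.4(c) now gives (2.13). ∎

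We can now determine the largest angle.

**Theorem 2.6.** *Assume (A1) and (A2). For $1\le j\le k$, let $E_{j,k}=\sup_{1\le x\le j}(-G(x))$, with $G$ defined by (2.5) and (2.6). Then*
$$
\bigl|\log\tan\theta_1-E_{j,k}\bigr|\le\log\kappa+C\Lambda. \tag{2.14}
$$
*The number $E_{j,k}$ has the sign of $N(j)-k$, where*
$$
N(j)=\int_0^j\frac{\sigma(y)\,dy}{\sqrt{\sigma(y)^2-\sigma_j^2}}.
$$

*Proof.* The statement about the sign follows from (2.7). Indeed, $E_{j,k}=-G(j)$ if $j\le\tau_k$, and $E_{j,k}\ge-G(j)>0$ if $j>\tau_k$.

The set (2.12) has no holes. Each $l\notin S$ exceeds $J\ge\tau_k$, so $G(l)\le0$. Since $\sum_ld_l^2=\|A^Tb\|^2$, Lemma 2.1 and (2.13) give
$$
\tan\theta_1\le\|\Delta_+^S\|_F\le\sqrt k\,\kappa\exp(E_{j,k}+C\Lambda).
$$

For the lower bound, let $i$ minimize $G$ over $\{1,\dots,j\}$. The set $S'=(S\setminus\{i\})\cup\{M\}$ has one hole. We claim that $G(l)\ge-1$ for every $l\in S'$ with $l>j$. There are three cases.

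- If $j\le\tau_k$, then $G\ge0$ everywhere.
- If $\tau_k<j<k$, then $f=0$ on $(j,\tau)$ and $\tau<M$. Thus $l>\tau$ and $G(l)=0$.
- If $j=k$, then $l=M$. By (2.11) and (A2), $G(M)\ge k\log(1-k^{-2})\ge-1$.

Lemmas 2.1 and 2.5 now yield
$$
\cot\theta_1\le\|\Delta_-^{S'}\|_F\le\sqrt k\,\kappa\exp(G(i)+C\Lambda).
$$

It remains to compare $G(i)$ with the values of $G$ at non-integers. Let $[l,l+1]\subset[1,j]$. For $z\in[\lambda_{l+1},\lambda_l]$, the function $\log\Pi(z)$ is within $2\log(1/\delta)$ of
$$
\sum_{\nu\in S\setminus\{l,l+1\}}\log|z-\lambda_\nu|.
$$
This sum is concave in $z$, so it is smallest at an endpoint. By Lemma 2.5, $G(x)\ge\min\{G(l),G(l+1)\}-C\Lambda$ on $[l,l+1]$. Hence $G(i)\le-E_{j,k}+C\Lambda$. Since $\log k\le\Lambda$, (2.14) follows. ∎

For the other angles, we use a bound of Beckermann and Townsend [3, Corollary 4.2]. Let $X$ have entries $\xi_l\xi_i'/(z_l-z_i')$, where the $z_l$ lie in one of two intervals $[y_1,y_2]$, $[y_3,y_4]$ with $y_2<y_3$, and the $z'_i$ lie in the other. Then
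$$
s_{1+p}(X)\le4\exp\Bigl(-\frac{\pi^2p}{\log(16R)}\Bigr)\|X\|,\qquad R=\frac{(y_3-y_1)(y_4-y_2)}{(y_3-y_2)(y_4-y_1)}. \tag{2.15}
$$
Karnik, Romberg and Davenport [11] used displacement structure in a similar way to count the intermediate eigenvalues of prolate matrices.

**Theorem 2.7.** *Assume (A1) and (A2), and let $\tau_k\le j\le k$. Put $\chi=\log(\sigma_j/\sigma_{j+1})$ and*
$$
H_{j,k}=j-k+\frac2\pi\int_0^k\arcsin\frac{\sigma_j}{\sigma(\tau_v)}\,dv,\qquad h=\lfloor H_{j,k}\rfloor.
$$
*Then $H_{j,k}>0$ if $j>\tau_k$. Each of $\tan\theta_{h+p}$ $(1\le p\le j-h)$ and $\cot\theta_{h+1-p}$ $(1\le p\le h)$ is at most*
$$
\kappa\exp\Bigl(C\Lambda-\frac{\pi^2(p-1)}{2\log\bigl(16+16/(p\chi)\bigr)}\Bigr). \tag{2.16}
$$

*Proof.* Use the $f$, $G$ and $S$ that belong to $J=\tau=\tau_k$. The proofs of Lemmas 2.4 and 2.5 for this choice do not involve $j$. By Lemma 2.4(d),
$$
H_{j,k}=j-F(j)=\int_{\tau_k}^j(1-f),
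$$
which is positive if $j>\tau_k$. The set $S$ has $j-\lceil F(j)\rceil=h$ holes. Here $G\ge0$, and $G(l)=0$ for $l\notin S$. So (2.13) gives $\|\Delta^S\|\le\kappa\exp(C\Lambda)$.

By (2.1), the entries of $\Delta^S$ have the form $\xi_l\xi_i'/(\lambda_l-\lambda_i)$. Put $p'=\lfloor(p-1)/2\rfloor$, and delete from $\Delta_\pm^S$ the columns or rows whose index lies in $(j-p',j]$. There are at most $p'$ of them, so the remaining matrix $X$ satisfies $s_p(\Delta^S_\pm)\le s_{p-p'}(X)$.

Apply (2.15) to $X$ with the intervals $[0,\lambda_{j+1}]$ and $[\lambda_{j-p'},2]$. By (A1),
$$
\frac{\lambda_{j+1}}{\lambda_{j-p'}}\le\exp(-2(p'+1)\chi)\le\exp(-p\chi),
$$
and so $R\le(1-\exp(-p\chi))^{-1}\le1+1/(p\chi)$. Since $p-p'-1\ge(p-1)/2$, Lemma 2.1 gives (2.16). ∎

For power laws, both theorems are scale invariant. Given $\alpha>0$, define
$$
c_\alpha=\Bigl(\int_0^1\frac{dy}{\sqrt{1-y^{2\alpha}}}\Bigr)^{-1}=\frac{\Gamma(\frac12+\frac1{2\alpha})}{\sqrt\pi\,\Gamma(1+\frac1{2\alpha})}.
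$$
For $0<\gamma\le c_\alpha$, put
$$
\Phi_\alpha(\gamma)=-\frac2{c_\alpha}\int_\gamma^{c_\alpha}\operatorname{arccosh}\bigl((\xi/\gamma)^\alpha\bigr)\,d\xi. \tag{2.17}
$$
For $c_\alpha<\gamma\le1$, put
$$
\Phi_\alpha(\gamma)=\sup_{c_\alpha\le x\le\gamma}\ 2\alpha\int_x^\tau\frac{N_\gamma(\xi)-1}{\xi\sqrt{1-(x/\xi)^{2\alpha}}}\,d\xi, \tag{2.18}
$$
where $N_\gamma(\xi)=\int_0^{\min\{\gamma,\xi\}}(1-(y/\xi)^{2\alpha})^{-1/2}dy$, and $\tau\in(\gamma,\infty]$ solves $N_\gamma(\tau)=1$. For $c_\alpha\le\gamma\le1$, put
$$
D_\alpha(\gamma)=\gamma-1+\frac2\pi\int_0^1\arcsin\bigl((c_\alpha v/\gamma)^\alpha\bigr)\,dv .
$$

**Corollary 2.8.** *Let $\sigma_i=\zeta i^{-\alpha}$ with $\alpha>0$. Let $k\ge1/c_\alpha$, $M=\lfloor k^{1+1/\alpha}\rfloor+2\le n$, $1\le j\le k$ and $0<\epsilon<1$. There is a constant $C_\alpha$, depending only on $\alpha$, for which the following hold.*

(i) *The largest angle satisfies*
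$$
\bigl|\log\tan\theta_1-k\,\Phi_\alpha(j/k)\bigr|\le\log\kappa+C_\alpha\log k .
$$
*The number $\Phi_\alpha(\gamma)$ has the sign of $\gamma-c_\alpha$, and $|\Phi_\alpha(\gamma)|\ge\frac23\sqrt{2\alpha}\,|\gamma-c_\alpha|^{3/2}$.*

(ii) *With $w=C_\alpha k^{1/3}\log^{2/3}(k\kappa/\epsilon)$, we have $\tan\theta_1\le\epsilon$ if $j\le c_\alpha k-w$, and $\cot\theta_1\le\epsilon$ if $j\ge c_\alpha k+w$.*

(iii) *Let $j\ge c_\alpha k$ and $w'=C_\alpha\log k\,\log(k\kappa/\epsilon)$. Then $\cot\theta_r\le\epsilon$ for $r\le kD_\alpha(j/k)-w'$, and $\tan\theta_r\le\epsilon$ for $r\ge kD_\alpha(j/k)+w'$. Moreover, $D_\alpha(\gamma)>0$ for $\gamma>c_\alpha$.*

*Proof.* Take $\sigma(x)=x^{-\alpha}$ and write $c=c_\alpha<1$. Assumptions (A1) and (A2) hold. Since $\delta\ge2\alpha M^{-2\alpha-1}$, we have $\Lambda\le C_\alpha\log k$. Also $N(\xi)=\xi/c$, $\tau_v=cv$ and $d\varphi=2\alpha\,d\xi/\xi$.

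Because $\tau_k\ge1$, (2.7) shows that the supremum defining $E_{j,k}$ is attained at $x=j$ if $j\le ck$, and may be taken over $[ck,j]$ otherwise. Dividing all variables by $k$ gives $E_{j,k}=k\Phi_\alpha(j/k)$. For (2.17), this also uses one integration by parts. Theorem 2.6 now gives the first estimate in (i).

For $\gamma\le\xi\le c$, the inequality $\cosh u\le\exp(u^2/2)$ yields
$$
\operatorname{arccosh}\bigl((\xi/\gamma)^\alpha\bigr)\ge\sqrt{2\alpha\log(\xi/\gamma)}\ge\sqrt{2\alpha(\xi-\gamma)}.
$$
Hence $-\Phi_\alpha(\gamma)\ge\frac43\sqrt{2\alpha}\,(c-\gamma)^{3/2}$.

For $\gamma>c$, take $x=c$ in (2.18). The integrand is nonnegative, so we may restrict it to $c\le\xi\le\gamma$. There $N_\gamma(\xi)-1=(\xi-c)/c$ and $1-(c/\xi)^{2\alpha}\le2\alpha(\xi-c)/c$. Therefore
$$
\Phi_\alpha(\gamma)\ge\sqrt{2\alpha}\int_c^\gamma\sqrt{\xi-c}\,d\xi=\tfrac23\sqrt{2\alpha}\,(\gamma-c)^{3/2}.
$$
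This proves (i).

Part (ii) follows because $k|\Phi_\alpha(j/k)|\ge\frac23\sqrt{2\alpha}\,k^{-1/2}|j-ck|^{3/2}$. Part (iii) follows from Theorem 2.7, since $H_{j,k}=kD_\alpha(j/k)$ and $\chi\ge\alpha/(2k)$. The positivity of $D_\alpha(\gamma)$ comes from the formula $H_{j,k}=\int_{\tau_k}^j(1-f)$, which holds for real $j>\tau_k$ as well. ∎

**Remark 2.2.** Fix $\alpha$, let $k\to\infty$, and suppose that $\log\kappa=\mathcal O(\log k)$. For $j=k$, the corollary gives
$$
\|\Delta_k\|=\exp\bigl(k\Phi_\alpha(1)+\mathcal O(\log k)\bigr),\qquad
\|\sin\Theta(\mathcal V_k,\mathcal V_k^s)\|_F^2=kD_\alpha(1)+\mathcal O(\log^2k),
$$
with $\Phi_\alpha(1)>0$ and $D_\alpha(1)>0$. Thus a fixed proportion of the angles tends to $\pi/2$, however large $\alpha$ is. The estimates of $\max_i|L_i^{(k)}(0)|$ by $\mathcal O(1)$ in [8, Remark 2.2] and by $1+\mathcal O(k)$ in [9, 10] were stated for $k$ not large or for suitable $\alpha$. They cannot hold uniformly in $k$ for any fixed $\alpha$.

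**Remark 2.3.** The constant $c_\alpha$ is analytic in $\alpha$ and increases from $0$ to $1$. Faster decay does improve the capture of the dominant subspace, as argued in [8]. There is, however, no transition at $\alpha=1$ between mildly and moderately ill-posed problems in this respect.

### 2.4. The effect of white noise

Under (1.2), some $b_i$ can be much smaller than the noise level, so one cannot simply replace each $b_i$ by its typical size
$$
\bar b_i=\bigl(\sigma_i^{2+2\beta}+\eta^2\bigr)^{1/2}.
$$
The next theorem bounds the cost of these fluctuations.

**Theorem 2.9.** *Assume (1.2) with any $\eta\ge0$, and let $0<\epsilon<1$.*

(i) *In the setting of Theorem 2.3, fix $j$, $k$ and $r$. With probability at least $1-\epsilon$, $\tan\theta_r$ is within a factor $C_\rho\epsilon^{-3/2}$ of $\mu_r\bar b_{a'}/\bar b_a$, where $C_\rho$ depends only on $\rho$.*

(ii) *For each $M\le n$, with probability at least $1-\epsilon$,*
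$$
\kappa\le9\,\epsilon^{-3/2}M\Bigl(\frac{\sigma_1}{\sigma_M}\Bigr)^{2+\beta}\frac{\|A\|_F}{\sigma_1}.
$$

*Proof.* The $\bar b_i$ decrease, and $\mathbb E\,b_i^2=\bar b_i^2$. We first show that
$$
\mathbb P(b_i\le t\,\bar b_i)\le3t\qquad(t>0). \tag{2.19}
$$
We may assume $\eta>0$ and $t<1/3$. Put $y=\sigma_i^{1+\beta}$. If $\eta\ge y$, the density of $u_i^Tb$ is at most $1/(\sqrt{2\pi}\,\eta)\le1/\bar b_i$. If $\eta<y$, then $\bar b_i/3<y/2$. On $[-\bar b_i/3,\bar b_i/3]$ the density is then at most
$$
\frac{\exp(-y^2/(8\eta^2))}{\sqrt{2\pi}\,\eta}\le\frac{2\exp(-1/2)}{\sqrt{2\pi}\,y}\le\frac1{\bar b_i}.
$$
Both cases give (2.19).

(i) By Markov's inequality, the first sum in (2.2) is at most $4\bar b_{a'}^2/(\epsilon(1-q))$, except with probability $\epsilon/4$. Put $t=\epsilon(1-\rho^{-1/2})/12$. By (2.19) and a union bound, $b_i\ge t\rho^{-(a-i)/2}\bar b_i$ for all $i\le a$, except with probability $\epsilon/4$. The second sum in (2.2) is then at most $(t\bar b_a)^{-2}/(1-\rho^{-1})$. The two sums in (2.3) are treated in the same way, with $a$ and $a'$ interchanged.

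(ii) Except with probability $\epsilon/2$, we have $\|A^Tb\|^2\le2\bar b_1^2\|A\|_F^2/\epsilon$. Except with probability $\epsilon/2$, we have $b_i\ge\epsilon\bar b_M/(6M)$ for all $i\le M$. Finally, $\bar b_1/\bar b_M\le(\sigma_1/\sigma_M)^{1+\beta}$. ∎

**Remark 2.4.** In Corollary 2.8 with $\alpha>1/2$, the quotient $\|A\|_F/\sigma_1$ is bounded. Hence $\log\kappa\le C_{\alpha,\beta}\log(k/\epsilon)$ with probability at least $1-\epsilon$, uniformly in $n$ and $\eta$. The threshold $c_\alpha k$ is therefore the same whether or not the noise dominates the coefficients involved. For $\alpha\le1/2$, the same bound holds with $\log(n/\epsilon)$ in place of $\log(k/\epsilon)$.

## 3. Examples

The values in this section are obtained from the formulas above; they are not results of numerical experiments.

### 3.1. Severely ill-posed problems

**Example 1.** Let $\sigma_i=\zeta\rho^{-i}$. For $j=k$, Theorem 2.3 has
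$$
\mu_r=\rho^{-(3r^2-3r+1)}.
$$
Up to the quotient of coefficients, the singular values of $\Delta_k$ thus decay like $\rho^{-3r^2}$. For $j\le k$ and $r=1$, we get $\mu_1=\rho^{-(k-j+1)^2}$. If the $b_i$ are nonincreasing, then $\mathcal O(1+\sqrt{\log(1/\epsilon)})$ steps beyond $j$ capture $\mathcal V_j$ to accuracy $\epsilon$, with a constant depending only on $\rho$.

### 3.2. Moderately and mildly ill-posed problems

**Example 2.** For $\sigma_i=\zeta i^{-\alpha}$, the table lists the captured fraction $c_\alpha$ and the fraction $D_\alpha(1)$ of the angles between $\mathcal V_k$ and $\mathcal V_k^s$ that tend to $\pi/2$. The case $\alpha=2$ is the decay of the Green's operator behind the test problem deriv2.

| $\alpha$ | $c_\alpha$ | $D_\alpha(1)$ |
|---|---|---|
| $1/2$ | $1/2$ | $1/\pi\approx0.318$ |
| $1$ | $2/\pi\approx0.637$ | $\approx0.211$ |
| $2$ | $\approx0.763$ | $\approx0.127$ |

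The values $c_{1/2}$ and $c_1$ agree with the known zero distributions of the Tricomi–Carlitz and Lommel polynomials, which correspond to special spectra and weights [5, 14, 15]. The fraction $2/\pi$ is also familiar from spectral differentiation matrices [21].

**Example 3.** For $\alpha=1$ and $\gamma\le2/\pi$, (2.17) becomes
$$
\Phi_1(\gamma)=-2\Bigl(\operatorname{arccosh}\frac2{\pi\gamma}-\sqrt{1-\frac{\pi^2\gamma^2}4}\Bigr).
$$
By (2.11), $\Phi_1(1)$ is the maximum over $(0,1]$ of
$$
2+2\log x-(1-x)\log(1-x)-(1+x)\log(1+x).
$$
It is attained where $x\operatorname{artanh}x=1$, and equals $\log(x^2/(1-x^2))\approx0.823$. Under the assumptions of Remark 2.2, $\|\Delta_k\|^{1/k}$ therefore tends to about $2.28$.

## 4. Conclusions

Interpolating at well-chosen singular values, rather than at the first $k$, gives both upper and lower bounds for the angles between $\mathcal V_j$ and the Krylov subspace of LSQR. For severely ill-posed problems, every nonzero angle is determined up to a constant factor when the coefficients decrease. Under white noise, the same holds with any fixed probability less than one. For $\sigma_i=\zeta i^{-\alpha}$, under the conditions on $n$ and $\kappa$ stated above, capturing $\mathcal V_j$ takes asymptotically $j/c_\alpha$ steps, and all but $\mathcal O(\log^2k)$ of the angles are close to $0$ or to $\pi/2$.

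Several questions remain. For slowly decaying singular values, we have an explicit exponential rate only for the largest angle; the others are covered by Corollary 2.2 and the bounds (2.16). We have not shown that the transition widths in Corollary 2.8 are optimal. Finally, our results concern subspaces. An LSQR iterate may be accurate even when some angles are large, and we make no claim here about its error.
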